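# Sharp bounds on the asymptotic coverage of likelihood confidence intervals for Cox models with bounded misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Cox model is misspecified, the partial likelihood ratio statistic converges to a weighted chi-square distribution. The weights determine the limiting coverage of the regular (non-robust) likelihood confidence interval (CI). We ask which values these weights can take.

Assume bounded covariates and finite follow-up, and suppose that the true hazard stays within a factor $\Gamma>1$ of the limiting fitted hazard. If time-dependent covariates are allowed, the possible weights are exactly the numbers strictly between $\{\max(2-\Gamma,0)\}^2/\Gamma$ and $(2\Gamma-1)^2/\Gamma$, in every dimension. We also find the sharp bounds when the fitted cumulative hazard is at most $L$. These results give the exact worst-case limiting coverage of the regular CI.

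For the covariate-adjusted test of a randomized treatment that affects neither failure nor censoring, we obtain narrower bounds in closed form. They are sharp even with one baseline covariate and only administrative censoring. For an unadjusted 1:1 comparison with equal censoring, we show that a small cumulative hazard forces the weight to be close to one, whatever the shape of the hazard ratio.

## 1 Introduction

When the Cox model[1] is misspecified, the maximum partial likelihood estimator converges to a least-false parameter[2], and its variance is given by the sandwich formula of Lin and Wei[3] (1989). Shao and Guo[4] (2025) showed that the likelihood ratio statistic then has a weighted chi-square limit, and used estimated weights to construct a robust likelihood CI. They also observed that the SAS procedure PHREG reports the regular likelihood CI even when robust inference is requested.

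This raises the question of how wrong the regular CI can be. Take their example, the HPTN 084 trial[5], which had 4 HIV infections in one arm and 36 in the other, and in which proportional hazards may have been violated. A reader without the individual data cannot compute the sandwich. Could the violation have doubled the variance? More generally, if a fitted hazard is never wrong by more than a factor $\Gamma$, how far from one can the weights be? Since the variance of a Poisson count equals its mean, a natural guess is $[1/\Gamma,\Gamma]$.

Earlier work establishes that the weights can differ from one. Hjort[6] (1992) gave formulas for both matrices in the sandwich for misspecified hazard models. Kong and Slud[7] (1997) developed robust covariate-adjusted log-rank tests. DiRienzo and Lagakos[8] (2001) showed that the model-based variance is in general inconsistent even under the null hypothesis of a randomized trial. Akhmedov[9] (2026) evaluated the variance ratio exactly in benchmark models where a covariate is contaminated by follow-up time, and found errors in both directions. Sharp variance bounds are classical for the Mann–Whitney statistic[10], but we know of none for the Cox sandwich over a nonparametric class of departures.

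In this article we determine the range of the weights, treating $\Gamma$ as a sensitivity parameter in the manner of Rosenbaum[11] (2002). The guess $[1/\Gamma,\Gamma]$ is correct only in the limit of rare events. With long follow-up and time-dependent covariates, a small relative error in the hazard can be tripled in the variance. The weights are bounded away from zero, uniformly in the length of follow-up, if and only if $\Gamma<2$. We then give the sharp range for the adjusted test of no treatment effect, and a bound for two-arm comparisons that does not involve $\Gamma$.

Our starting point is the hazard-rate identity studied by Ritov and Wellner[12] (1988) and Efron and Johnstone[13] (1990), which is closely related to Hardy's inequality[14]. Proving such inequalities through a Riccati equation is a classical device (Beesack[15], 1961). In our problem the hazard, the covariates and the censoring all vary. The extreme configurations must also be realized by populations whose fitted Cox model is the prescribed one.

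## 2 Asymptotic results by Lin and Wei (1989) and Shao and Guo (2025)

The data are independent copies of $(X,\delta,Z)$, where $X\le\tau<\infty$ is the observed time, $\delta$ is the failure indicator, and $Z(t)$ is a $p$-vector of covariates. Let $Y(t)=I(X\ge t)$ and $N(t)=\delta I(X\le t)$. We assume throughout that:

- $Z$ is predictable, with uniformly bounded size and variation;
- $N$ has intensity $Y(t)\lambda(t)$, where the true hazard $\lambda$ is bounded and predictable;
- $P(X=\tau)>0$;
- the equations (1) below have a solution at which the matrix $A$ in (2) is positive definite.

The *fitted hazard* $\lambda^*(t)=\lambda_0^*(t)\exp\{\beta^{*T}Z(t)\}$ is determined by
$$E[Y(t)\{\lambda(t)-\lambda^*(t)\}]=0\quad(t\le\tau),\qquad E\int_0^\tau ZY(\lambda-\lambda^*)\,dt=0. \tag{1}$$
The first equation defines $\lambda_0^*$. Substituting it into the second gives the limiting score equation of Lin and Wei. Its root $\beta^*$ is unique, because the limiting log partial likelihood is concave and $A$ is positive definite.

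Let $\bar z(t)=E\{Y(t)e^{\beta^{*T}Z(t)}Z(t)\}/E\{Y(t)e^{\beta^{*T}Z(t)}\}$, and let $S(t)=\int_0^tY\lambda^*\,du$ be a subject's fitted cumulative hazard. The matrices in the sandwich $V=A^{-1}BA^{-1}$ are
$$A=E\int(Z-\bar z)^{\otimes2}dS,\qquad B=E(w^{\otimes2}),\qquad w=\int(Z-\bar z)(dN-dS). \tag{2}$$
Let $2\Delta$ be the partial likelihood ratio statistic for the first $k$ coefficients, evaluated at their least-false values. The subscript 11 denotes the leading $k\times k$ block.

*Theorem 1 (Lin and Wei; Shao and Guo).* The vector $n^{1/2}(\hat\beta-\beta^*)$ converges in distribution to $N(0,V)$. The statistic $2\Delta$ converges in distribution to $\sum_{j=1}^k\kappa_j\chi_j^2(1)$, where the chi-square variables are independent and the weights $\kappa_j$ are the eigenvalues of $V_{11}\{(A^{-1})_{11}\}^{-1}$.

Each weight equals $x^TV_{11}x/x^T(A^{-1})_{11}x$ for some $x\ne0$. It therefore has the form $u^TBu/u^TAu$, with $u=A^{-1}(x^T,0)^T$.

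Write $r=\lambda/\lambda^*$, with $0/0=1$. For $\Gamma>1$ and $0<L<\infty$, let $\mathcal M(\Gamma,L)$ be the class of distributions for which, almost surely,
$$1/\Gamma\le r(t)\le\Gamma\quad(t\le X),\qquad S(X)\le L. \tag{3}$$
Let $\mathcal M(\Gamma)$ be the class defined by the first condition alone. Since $\lambda^*$ is bounded, it is the union of the classes $\mathcal M(\Gamma,L)$.

## 3 Range of the weights in the limiting distribution

### 3.1 Two identities

Fix $u$, and put $h=u^T(Z-\bar z)$ and $H(t)=\int_0^th\,dS$. Then $u^Tw=\delta h(X)-H(X)$, so
$$(u^Tw)^2=\int(h^2-2hH)\,dN+\int2hH\,dS.$$
The compensator of $dN$ is $r\,dS$. Hence
$$u^TBu=E\int\{rh^2+2(1-r)hH\}\,dS,\qquad u^TAu=E\int h^2\,dS. \tag{4}$$
This is a regression form of a formula of Hjort[6]. The term $rh^2$ alone would give the range $[1/\Gamma,\Gamma]$.

Next, let $U(t)=\int_0^t\dot U\,dS$, with $\dot U$ bounded and predictable. Since $\delta U(X)=\int U\,dN$,
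$$E\{(1-\delta)U(X)\}=E\int(\dot U-rU)\,dS. \tag{5}$$

Consider a trial bound $\kappa$. Set $\varepsilon=1$ if $\kappa>\Gamma$, and $\varepsilon=-1$ if $0\le\kappa<1/\Gamma$, so that $\varepsilon(\kappa-r)=|\kappa-r|>0$. For $c\ge0$ define
$$g=\frac{c+\varepsilon(1-r)}{|\kappa-r|},\qquad \phi_\kappa(c,r)=\frac{\{c+\varepsilon(1-r)\}^2}{|\kappa-r|}-rc.$$
Completing the square gives, for any number $c'$,
$$\begin{aligned}&\varepsilon\{(r-\kappa)h^2+2(1-r)hH\}+\{(c'-rc)H^2+2chH\}\\&\qquad=-|\kappa-r|(h-gH)^2+\{c'+\phi_\kappa(c,r)\}H^2.\end{aligned} \tag{6}$$
The function $\phi_\kappa(c,r)$ is convex in $r$, because its first term is the square of an affine function divided by a positive affine function. Its maximum over $[1/\Gamma,\Gamma]$ is therefore
$$\Phi_\kappa(c)=\max\{\phi_\kappa(c,1/\Gamma),\ \phi_\kappa(c,\Gamma)\}.$$

### 3.2 Definition of the bounds

Put
$$\underline\kappa=\frac{\{\max(2-\Gamma,0)\}^2}{\Gamma},\qquad \bar\kappa=\frac{(2\Gamma-1)^2}{\Gamma},\qquad T(\kappa)=\int_0^\infty\frac{dc}{\Phi_\kappa(c)}. \tag{7}$$
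We show that $T$ maps each of the intervals $(\underline\kappa,1/\Gamma)$ and $(\Gamma,\bar\kappa)$ bijectively onto $(0,\infty)$.

Take $r=1/\Gamma$ on the upper interval and $r=\min(\Gamma,2)$ on the lower one. Then $\varepsilon(1-r)=|1-r|$, so $\phi_\kappa(0,r)>0$ and
$$\phi_\kappa(c,r)\ge c\left\{\frac{4|1-r|}{|\kappa-r|}-r\right\}.$$
The expression in braces vanishes at $\kappa=(2-r)^2/r$, which is the outer endpoint of the interval, and it is positive inside. Thus $\Phi_\kappa$ is positive on $[0,\infty)$. It grows quadratically, so $T(\kappa)$ is finite.

As $\kappa$ moves away from one, $\Phi_\kappa(c)$ decreases, strictly for almost every $c$. Hence $T$ is strictly monotone on each interval. By dominated convergence it is continuous. It also tends to zero at the inner endpoints, where $\Phi_\kappa(c)\to\infty$ for almost every $c$.

At each outer endpoint, $\Phi_\kappa$ has a zero:

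- If $\kappa=\bar\kappa$, take $c=1-1/\Gamma$. Then $\phi_\kappa(c,1/\Gamma)=0$ and
$$\phi_\kappa(c,\Gamma)=\frac{(\Gamma-1)^3}{\Gamma(3\Gamma-1)}-(\Gamma-1)<0.$$
- If $\kappa=\underline\kappa$ and $\Gamma<2$, take $c=\Gamma-1$. Then $\phi_\kappa(c,\Gamma)=0$ and
$$\phi_\kappa(c,1/\Gamma)=\frac{(\Gamma^2-1)(\Gamma-2)}{\Gamma(3-\Gamma)}<0.$$
- If $\kappa=\underline\kappa=0$, take $c=1$. Then $\phi_0(1,r)=0$ for every $r$.

In each case $\Phi_\kappa$ is nonnegative and locally Lipschitz, so the integral of its reciprocal diverges. By monotone convergence, $T\to\infty$ at the outer endpoints.

The equation $T(\kappa)=L$ thus has exactly one root $\kappa_-$ in $(\underline\kappa,1/\Gamma)$ and one root $\kappa_+$ in $(\Gamma,\bar\kappa)$. The function $\Phi_\kappa$ has at most three quadratic pieces, so $T$ is an elementary integral.

### 3.3 Validity of the bounds

Suppose $T(\kappa)>L$, and define $c(s)$ on $[0,L]$ by
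$$\int_0^{c(s)}\frac{dv}{\Phi_\kappa(v)}=L-s. \tag{8}$$
Then $c\ge0$ and $c'=-\Phi_\kappa(c)$. Use $c=c(S(t))$ and $c'=c'(S(t))$ in (6). Under (3), the right side is nonpositive. Integrate with respect to $dS$ and take expectations. By (4), and by (5) with $U=c(S)H^2$,
$$\varepsilon(u^TBu-\kappa\,u^TAu)\le-E\{(1-\delta)c(S(X))H(X)^2\}\le0.$$
Letting $\kappa$ tend to $\kappa_+$ or $\kappa_-$ gives $\kappa_-A\preceq B\preceq\kappa_+A$ in the positive semidefinite order.

### 3.4 Sharpness of the bounds

For deterministic functions $r$ and $h$ on $[0,L]$, put $R(s)=\int_0^sr$, $H(s)=\int_0^sh$, and
$$Q(r,h)=\frac{\int_0^Le^{-R}\{rh^2+2(1-r)hH\}\,ds}{\int_0^Le^{-R}h^2\,ds}.$$

Suppose $T(\kappa)<L$, and let $s_0=L-T(\kappa)>0$. Equation (8) defines $c$ on $(s_0,L]$, with $c(L)=0$ and $c(s)\to\infty$ as $s\downarrow s_0$. Choose $s_1\in(s_0,L)$, and define $r$ and $h$ as follows.

- On $[0,s_1]$, take $r=1$ and $h=1/s_1$.
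- On $(s_1,L]$, let $r(s)\in\{1/\Gamma,\Gamma\}$ attain $\Phi_\kappa(c(s))$. This function switches at most twice. Let $H$ solve $H'=gH$ with $H(s_1)=1$, and put $h=H'$.

On $(s_1,L]$ the right side of (6) vanishes. The second expression in braces on its left side is $e^{R}(e^{-R}cH^2)'$. Therefore
$$\varepsilon\int_0^Le^{-R}\{(r-\kappa)h^2+2(1-r)hH\}\,ds\ge e^{-s_1}c(s_1)-\frac{|\kappa-1|}{s_1}.$$
This is positive for $s_1$ near $s_0$, and then $\varepsilon\{Q(r,h)-\kappa\}>0$. The quantity $Q(1+a(r-1),h)$ is continuous in $a\in[0,1]$ and equals one at $a=0$. Hence every number in $(\kappa_-,\kappa_+)$ equals $Q(r,h)$ for some piecewise continuously differentiable pair with $1/\Gamma\le r\le\Gamma$ and $h(0)\neq0$.

Now take any $\kappa_1,\ldots,\kappa_p$ in this interval, with corresponding pairs $(r_j,h_j)$. Let $e_j$ be the $j$th unit vector. For each $j$ and each sign, give a fraction $\omega/(2p)$ of the population the covariate $Z(t)=\pm h_j(t)e_j$ and the hazard $r_j(t)$. Give the remaining subjects $Z\equiv0$ and the survival function
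$$\Big\{e^{-t}-\frac{\omega}{p}\sum_je^{-R_j(t)}\Big\}\Big/(1-\omega).$$
Their hazard tends to one uniformly on $[0,L]$ as $\omega\to0$, so it lies in $[1/\Gamma,\Gamma]$ for small $\omega$. Censor all survivors at $\tau=L$.

The marginal hazard is exactly one, and the two signs are symmetric. Thus (1) holds with $\beta^*=0$ and $\lambda^*\equiv1$, and $\bar z\equiv0$. The population belongs to $\mathcal M(\Gamma,L)$. Its matrices $A$ and $B$ are diagonal, and $B_{jj}/A_{jj}=Q(r_j,h_j)=\kappa_j$ by (4). We have proved the following result.

*Theorem 2.* Let $\kappa_-<\kappa_+$ be the two roots of $T(\kappa)=L$, with $T$ as in (7).

(a) Every distribution in $\mathcal M(\Gamma,L)$ satisfies $\kappa_-A\preceq B\preceq\kappa_+A$. In particular, all its weights lie in $[\kappa_-,\kappa_+]$.

(b) For every $k\le p$, any $k$ numbers in $(\kappa_-,\kappa_+)$ are the weights of a distribution in $\mathcal M(\Gamma,L)$ with time-dependent covariates and only administrative censoring.

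(c) The pair $(\kappa_-,\kappa_+)$ tends to $(1/\Gamma,\Gamma)$ as $L\to0$, and to $(\underline\kappa,\bar\kappa)$ as $L\to\infty$. The weights that occur in $\mathcal M(\Gamma)$ are exactly the numbers $\kappa$ with
$$\frac{\{\max(2-\Gamma,0)\}^2}{\Gamma}<\kappa<\frac{(2\Gamma-1)^2}{\Gamma}.$$

For $\Gamma=1+\gamma$, these endpoints are $1\pm3\gamma+O(\gamma^2)$. The upper endpoint comes from $r=1/\Gamma$, that is, from subjects whose true hazard is *lower* than the fitted one. They stay at risk too long and accumulate large residuals.

## 4 Coverage of likelihood confidence intervals

Let $q$ be the $1-\alpha$ quantile of $\chi^2(k)$. The regular likelihood confidence region is $\{2\Delta\le q\}$. By Theorem 1, its limiting coverage is $P\{\sum_j\kappa_j\chi_j^2(1)\le q\}$, which is continuous and decreasing in each weight. By Theorem 2(b), all the weights can approach either bound together. This gives the following corollary.

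*Corollary 1.* Over $\mathcal M(\Gamma,L)$, the limiting coverage of the regular likelihood region for the least-false parameter has infimum $P\{\chi^2(k)\le q/\kappa_+\}$ and supremum $P\{\chi^2(k)\le q/\kappa_-\}$. The region $\{2\Delta\le bq\}$ has limiting coverage at least $1-\alpha$ throughout the class if and only if $b\ge\kappa_+$. For $\mathcal M(\Gamma)$, the infimum and the smallest multiplier are obtained by replacing $\kappa_+$ with $\bar\kappa$.

A sensitivity analysis can therefore be run with software that computes only the regular CI, by changing the requested confidence level.

## 5 Randomized trials

### 5.1 The adjusted test of no treatment effect

Let $Z=(Z_1,W)$, where the treatment indicator $Z_1$ is independent of $(X,\delta,W)$. This holds under simple randomization with baseline covariates $W$, if treatment affects neither failure nor censoring. The adjustment for $W$ may be misspecified.

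By independence, $\beta_1$ enters the limiting log partial likelihood only through $E(\delta)\{\beta_1EZ_1-\log Ee^{\beta_1Z_1}\}$. Hence $\beta_1^*=0$, $\bar z_1=EZ_1$, and $A$ is block diagonal. The weight for treatment is
$$\kappa=B_{11}/A_{11}=E\{\delta-S(X)\}^2/ES(X).$$
The calculation leading to (4) applies with $h=1$, and $E\int(r-1)\,dS=0$ by (1). Thus, for any constant $m$,
$$(\kappa-1)\,ES(X)=E\int(r-1)(m-2S)\,dS. \tag{9}$$

**The bounds.** For $x\in\{\Gamma,1/\Gamma\}$, put
$$\sigma=\frac{\log(1+x)}{x},\qquad m=\frac{2(x-1+\sigma)}{x},\qquad K(x)=1+(x-1)m.$$
Let $r_x(s)=x$ for $s\le\sigma$, and $r_x(s)=1/x$ for $s>\sigma$. Define
$$G(s)=\frac{2(x-1)}{x^2}(e^{xs}-1-xs)\qquad(0\le s\le\sigma),$$
and continue $G$ linearly with slope $G'(\sigma)=2(x-1)$. Then $G$ has the sign of $x-1$. The function $J(s)=G(s)+2s-m$ vanishes at $\sigma$. Its derivative lies between $2$ and $2x$, so it has the sign of $s-\sigma$.

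We claim that, for all $r$ and all $s\ge0$,
$$(r-1)(m-2s)+G'(s)-rG(s)=K(x)-1+\{r_x(s)-r\}J(s). \tag{10}$$
Both sides are affine in $r$ with slope $-J(s)$, so it suffices to check $r=r_x(s)$. For $s\le\sigma$, this follows from $G'-xG=2(x-1)s$. For $s>\sigma$, the left side at $r=r_x(s)$ has derivative zero in $s$. It is continuous at $\sigma$ because $J(\sigma)=0$, which proves the claim.

Combining (9), (10), and (5) with $U=G(S)$, we obtain
$$\{\kappa-K(x)\}ES(X)=E\int\{r_x(S)-r\}J(S)\,dS-E\{(1-\delta)G(S(X))\}.$$
The right side is nonpositive for $x=\Gamma$ and nonnegative for $x=1/\Gamma$. Hence $K(1/\Gamma)\le\kappa\le K(\Gamma)$.

**Sharpness.** We need nearly all the information to come from subjects with $r\approx r_x(S)$, while (1) holds at every time. We achieve this by spreading the fitted risks over many orders of magnitude.

Fix $\sigma'\in(0,\sigma)$, and choose $\tau>\sigma'$ to satisfy
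$$(e^{x\sigma'}-1)/x=1-e^{-(\tau-\sigma')/x}.$$
Then $\tau\to\infty$ as $\sigma'\uparrow\sigma$. Let $\tilde r$ equal $x$, $1/x$ and $1$ on $[0,\sigma']$, $(\sigma',\tau]$ and $(\tau,\infty)$, respectively. Put $R(s)=\int_0^s\tilde r$ and $\psi(s)=\int_0^se^{-R}(\tilde r-1)$. Then $|\psi(s)|\le\Gamma s$, and the choice of $\tau$ makes $\psi(s)=0$ for $s\ge\tau$. Define
$$Q_0=1+\frac{\int_0^\infty e^{-R}(\tilde r-1)(m-2s)\,ds}{\int_0^\infty e^{-R}\,ds}.$$
As $\sigma'\uparrow\sigma$, dominated convergence shows that $Q_0$ tends to the same expression with $r_x$ in place of $\tilde r$. That expression equals $K(x)$. Indeed, multiply (10) at $r=r_x$ by $\exp(-\int_0^sr_x)$ and integrate; the terms involving $G$ integrate to zero. It remains to construct populations whose weights tend to $Q_0$.

We use unnormalized masses, which affects neither (1) nor the ratio $\kappa$. All survivors are censored at $\tau$. For $M>1$, the main group has $W$ distributed as Lebesgue measure on $[0,\log M]$, with true hazard $e^W\tilde r(e^Wt)$. Its contribution to $E[Y(t)\{\lambda(t)-e^W\}]$ is
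$$\int_0^{\log M}e^v\psi'(e^vt)\,dv=\frac{\psi(Mt)-\psi(t)}{t}. \tag{11}$$
Let $j=\int_0^\tau\psi(s)s^{-1}ds$. Add three groups, where $C$ is a large constant:

| Group $i$ | $\rho_i=e^W$ | Initial mass $y_i(0)$ | $f_i(t)$ |
|---|---|---|---|
| 1 | $M$ | $C$ | $-\psi(Mt)/t$ |
| 2 | $1$ | $C$ | $\psi(t)/t+j/\tau$ |
| 3 | $1/M$ | $CM$ | $-j/\tau$ |

Let the mass at risk in group $i$ solve $y_i'=-\rho_iy_i-f_i$, so that its hazard is $\rho_i+f_i/y_i$. Each $f_i$ vanishes when $\rho_it>\tau$, and
$$\int_0^\tau|f_i|\le2\Gamma\tau,\qquad |f_i|\le2\Gamma\rho_iy_i(0)/C.$$
For $\rho_it\le\tau$ and large $C$, it follows that $y_i(t)\ge e^{-\tau}y_i(0)-2\Gamma\tau\ge e^{-\tau}y_i(0)/2$. Hence $|f_i|/(\rho_iy_i)\le4\Gamma e^\tau/C$. Fix $C$, independently of $M$, so that this is at most $1-1/\Gamma$. Every true hazard is then within a factor $\Gamma$ of $e^W$.

We next check that $e^W$ is the fitted hazard. The sum $f_1+f_2+f_3$ cancels (11), which gives the first equation in (1). In the second equation, each value $W=v$ in the main group contributes $v\psi(e^v\tau)=0$. The added groups contribute
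$$(\log M)\int_0^\tau(f_1-f_3)\,dt=(\log M)(-j+j)=0.$$
Thus $\lambda^*=e^W$. Finally, assign $Z_1$ by an independent fair coin.

The added groups contribute $\int f_i(t)(m-2\rho_it)\,dt$ to the right side of (9), and $\int\rho_iy_i\,dt$ to $ES(X)$. The former is bounded uniformly in $M$ by the bounds above. The latter is at most $C+2\Gamma\tau$ for $i=1$, and at most $C\tau$ for $i=2,3$. The contributions of the main group, divided by $\log M$, tend to the numerator and denominator of $Q_0-1$. Hence $\kappa\to Q_0$ as $M\to\infty$, and we arrive at the following theorem.

*Theorem 3.* For a distribution in $\mathcal M(\Gamma)$ in which $Z_1$ is independent of $(X,\delta,W)$, the weight for treatment satisfies $K(1/\Gamma)\le\kappa\le K(\Gamma)$, where
$$K(x)=1+\frac{2(x-1)^2}{x}+\frac{2(x-1)\log(1+x)}{x^2}.$$
Neither bound can be improved, even if $W$ is a single baseline covariate and the only censoring is at a common end of follow-up. The supremum of the limiting type I error of the regular likelihood ratio test over this class is $P\{\chi^2(1)>q/K(\Gamma)\}$.

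### 5.2 Unadjusted comparisons with a low event rate

Now let the only covariate be the baseline indicator $Z\in\{0,1\}$, with an arbitrary treatment effect. We do not assume (3). For $i=0,1$, put
$$y_i(t)=P(X\ge t,Z=i),\qquad F_i(t)=E\{N(t)I(Z=i)\},\qquad d\Lambda_i=dF_i/y_i.$$
Suppose that $\Lambda_i(\tau)\le\ell$ in both arms, and that $\xi=y_1/y_0$ lies in $[1/\nu,\nu]$ throughout follow-up.

Write $\pi=\bar z$ and $\bar\pi=1-\pi$. The score equation says that $\int\bar\pi\,dF_1=\int\pi\,dF_0$. Call this common value $a$, and put $d\mu=(\bar\pi\,dF_1-\pi\,dF_0)/a$. Since $\mu$ is a difference of two probability measures,
$$\Big|\int f\,d\mu\Big|\le\sup f-\inf f \tag{12}$$
for every bounded $f$.

Let $H_i(t)=\int_0^t\pi\bar\pi\,d(F_0+F_1)/y_i$. The pair $(h,H)$ is $(\bar\pi,H_1)$ in arm 1 and $(-\pi,-H_0)$ in arm 0. These arms contribute $a\,d\mu$ and $-a\,d\mu$, respectively, to $E(dN-dS)$. Therefore (4) gives
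$$B-A=a\int D\,d\mu,\qquad D=1-2\pi-2(\bar\pi H_1-\pi H_0). \tag{13}$$
Put $d_1=\int\pi\,d\mu$ and $d_2=\int(\bar\pi H_1-\pi H_0)\,d\mu$. Then $A=\int\pi\bar\pi\,d(F_0+F_1)=a(1+d_1)$, and
$$\kappa+1=\frac{2(1-d_2)}{1+d_1}. \tag{14}$$
The odds $\pi/\bar\pi=e^{\beta^*}\xi$ vary by a factor of at most $\nu^2$. Hence $\sup\pi-\inf\pi\le(\nu-1)/(\nu+1)$. Also $0\le H_i\le(1+\nu)\ell/4$. By (12),
$$|d_1|\le\frac{\nu-1}{\nu+1},\qquad |d_2|\le(\sup\pi+\sup\bar\pi)\frac{(1+\nu)\ell}{4}\le\frac{\nu\ell}{2}. \tag{15}$$

Suppose in addition that allocation is 1:1, and that censoring is independent with the same distribution in both arms. Then $\xi=e^{\Lambda_0-\Lambda_1}$, so we may take $\nu=e^\ell$. Moreover $d\pi=\pi\bar\pi(d\Lambda_0-d\Lambda_1)$. With $H_+=H_0+H_1$, differentiation gives
$$dD=2\pi\bar\pi\{\pi(1+\xi)-H_+\}\,d\Lambda_1-2\pi\bar\pi\{\bar\pi(1+\xi^{-1})-H_+\}\,d\Lambda_0.$$
Both $\pi^2\bar\pi$ and $\pi\bar\pi^2$ are at most $4/27$, and $2\pi\bar\pi H_+\le(1+\nu)\ell/4$. Thus $D$ can rise or fall by at most $(1+\nu)\ell(8/27+\ell/4)$ over any interval. By (15), $a/A\le(1+\nu)/2$. Substituting (15) into (14) gives the first part of the next theorem, and applying (12) to (13) gives the second.

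*Theorem 4.* In an unadjusted two-arm comparison with cumulative hazards at most $\ell$ and $1/\nu\le y_1/y_0\le\nu$,
$$\frac1\nu-\frac{(1+\nu)\ell}{2}\le\kappa\le\nu+\frac{\nu(1+\nu)\ell}{2}.$$
Under 1:1 allocation and equal independent censoring,
$$|\kappa-1|\le\frac{(1+e^\ell)^2}{2}\,\ell\left(\frac8{27}+\frac\ell4\right).$$

## 6 Examples

Table 1 evaluates the bounds of Theorems 2 and 3 directly from the formulas. For instance, a covariate adjustment that is never wrong by more than a factor of 1.5 can raise the limiting type I error of a nominal 5% treatment test to about 13.7%.

*Table 1. Sharp bounds on the weight. The infimum of the limiting coverage of the regular 95% CI is in parentheses.*

| $\Gamma$ | Theorem 2, $L\to0$ | Theorem 3, adjusted null test | Theorem 2, unrestricted $L$ |
|---|---|---|---|
| 1.25 | 0.80 to 1.25 (0.920) | 0.73 to 1.36 (0.907) | 0.45 to 1.80 (0.856) |
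| 1.5 | 0.67 to 1.50 (0.890) | 0.57 to 1.74 (0.863) | 0.17 to 2.67 (0.770) |
| 2 | 0.50 to 2.00 (0.834) | 0.38 to 2.55 (0.780) | 0 to 4.50 (0.644) |
| 3 | 0.33 to 3.00 (0.742) | 0.21 to 4.28 (0.656) | 0 to 8.33 (0.503) |

The upper bounds in the last column are approached slowly, so a bound on $L$ is valuable. For $\Gamma=2$, evaluating (7) gives $\kappa_+=2.25$ at $L\approx2.6$, and $\kappa_+=3$ at $L\approx7.4$.

We now return to HPTN 084. Randomization was 1:1, and the incidence in the control arm was below 2 per 100 person-years. Suppose that censoring is independent and equal across arms, and that neither cumulative hazard exceeds $\ell=0.1$. This allows for five years at that rate. Theorem 4 gives $|\kappa-1|<0.072$.

Under these assumptions, whatever the course of the hazard ratio, the robust and regular limiting standard errors differ by less than 4%. The limiting coverage of the regular 95% CI lies between 0.941 and 0.959. This calculation concerns misspecification only. It does not assess the chi-square approximation when one arm has four events.

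## 7 Discussion

We have identified the weights that can occur in the likelihood ratio limit when the hazard is misspecified by a bounded factor. The answer does not depend on the number of covariates or on the numerical bound on their size. It also shows that the danger depends on the analysis. A moderate error in a covariate adjustment can seriously distort a test, while a balanced unadjusted comparison with equal censoring and a low event rate is barely affected by non-proportional hazards.

The inequalities in Theorem 2(a) extend to known baseline sampling weights $v\in[v_{\min},v_{\max}]\subset(0,\infty)$. Let $\lambda$ be conditional on $v$, and let (3) hold for the weighted fit. The sandwich then has $A=E\{v\int(Z-\bar z)^{\otimes2}dS\}$ and $B=E(v^2w^{\otimes2})$. Identities (4) and (5) remain true with $v^2$ inside each expectation, so Section 3.3 gives $v_{\min}\kappa_-A\preceq B\preceq v_{\max}\kappa_+A$.

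All our coverage statements are large-sample limits for the least-false parameter, and $\Gamma$ must be supplied or varied by the analyst. The constants in Theorem 4 are not claimed to be sharp. For general models restricted to baseline covariates, Theorems 2 and 3 place the supremum of the weights between $K(\Gamma)$ and $(2\Gamma-1)^2/\Gamma$. We have not determined its exact value.
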